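# Convexifiability of the generalized augmented Lagrangian is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Neumaier, a Kuhn-Tucker point of a nonlinear program is a global minimizer in a box if a suitable function of the constraints makes the generalized augmented Lagrangian convex there. We show that no algorithm can decide whether such a function exists. This holds for a quadratic objective, quadratic equality constraints and a fixed (large) number of variables and constraints, at a point known to be a strong local minimizer and the unique global minimizer. For these programs, the supremum of the widths of the verifiable cubes centered at the point cannot be computed to within any constant factor, and there is no computable bound on the degree needed for a convexifying polynomial. For cubic constraints, an objective of degree eight and a degenerate minimizer, it is even undecidable whether some sufficiently narrow box can be verified.

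**Keywords:** global optimization, sufficient optimality condition, augmented Lagrangian, verification of convexity, undecidability

**2020 MSC Classification:** primary 90C26, secondary 90C46, 03D35

This paper is about the limits of a method for proving global optimality in the program

$$\begin{array}{ll}\min & f(x)\\ \text{s.t.} & u\le x\le v,\quad F(x)=0.\end{array}\tag{1}$$

The bounds $u<v$ are finite, and $f:\mathbb R^n\to\mathbb R$ and $F:\mathbb R^n\to\mathbb R^r$ are twice continuously differentiable. In algorithmic statements the bounds are rational, and $f$ and $F$ are polynomials with rational coefficients.

We write $B_R=[-R,R]^n$, and $\partial_h^2g(x)=h^Tg''(x)h$ for the second derivative of $g$ in direction $h$. Norms are Euclidean. Complex vectors and matrices are identified with the real vectors formed by the real and imaginary parts of their entries. By $W\subset\mathbb N$ we denote the halting set, which is recursively enumerable but not decidable.

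Section 1 states the two main results, Theorems 1.1 and 1.2, and derives their consequences. Section 2 translates Diophantine equations into linear differential inequalities on a compact set. In Section 3 these inequalities are built into a program with quadratic data, which proves Theorem 1.1. Section 4 proves Theorem 1.2 by reproducing them at every scale near a degenerate minimizer.

## 1 Certificates of global optimality

Let $\hat x$ be a Kuhn-Tucker point of (1) with multiplier $\hat z$. Put $\hat y=\nabla f(\hat x)-F'(\hat x)^T\hat z$, and let $D$ be the diagonal matrix with $D_{kk}=\sqrt{2|\hat y_k|/(v_k-u_k)}$. We call a continuously differentiable function $\varphi:\mathbb R^r\to\mathbb R$ a *certificate* on $[u,v]$ if

$$\varphi(0)=0,\qquad \varphi'(0)=\hat z^T,\tag{2}$$

and the **generalized augmented Lagrangian**

$$\hat L(x)=f(x)-\varphi(F(x))+\tfrac12\|D(x-\hat x)\|^2\tag{3}$$

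is convex on $[u,v]$. The certificate is *strict* if $\varphi\in C^2$ and $\hat L''$ is positive definite throughout $[u,v]$.

NEUMAIER [12, Theorem 1.2] proved that $\hat x$ is a global minimizer whenever a certificate exists. He also showed that the classical choice

$$\varphi(q)=\hat z^Tq-\beta\|q\|^2,\qquad \beta\text{ large},\tag{4}$$

(in a slightly more general form) succeeds under two assumptions. The point must be a *strong local minimizer*, which for interior $\hat x$ means that the Hessian of the Lagrangian is positive definite on the null space of $F'(\hat x)$. And the box must be sufficiently narrow.

A verified box can be removed from a branch and bound search, so one wants it to be large (cf. SCHICHL, MARKÓT & NEUMAIER [16]). One would also like to treat degenerate minimizers. The freedom in $\varphi$ is available for both purposes, and so we ask: *can one recognize the cases in which some $\varphi$ works?* The answer is no as soon as either of the two assumptions is dropped.

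It suffices to consider *centered* programs, by which we mean that

$$\hat x=0,\qquad F(0)=0,\qquad f'(0)=0,\qquad \operatorname{rk}F'(0)=r,\tag{5}$$

and that the box is some $B_R$. Then $\hat z=0$ is the only multiplier, and $D=0$. With $\psi=-\varphi$ we have

$$\hat L=f+\psi\circ F,\tag{6}$$

and a certificate on $B_R$ is also one on every smaller $B_{R'}$.

**1.1. Theorem. (Prescribed boxes)**
*There are integers $n,r$ and an algorithm which, given $a\in\mathbb N$ and an integer $R\ge1$, constructs a centered program with $n$ variables, $r$ constraints and $\deg f,\deg F\le2$ that has the following properties. The origin is a strong local minimizer and the unique global minimizer in $B_R$, and:*

*(i) If $a\in W$, some concave polynomial $\varphi$ is a strict certificate on $B_R$.*

*(ii) If $a\notin W$, there is no certificate on $B_1$.*

**1.2. Theorem. (Arbitrarily narrow boxes)**
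*There are integers $n,r$ and an algorithm which, given $a\in\mathbb N$, constructs a centered program with $n$ variables, $r$ constraints, $\deg f\le8$ and $\deg F\le3$ that has the following properties. The matrix $F'(x)$ has rank $r$ for all $x$, the origin is the unique global minimizer in every $B_R$, and:*

*(i) If $a\in W$, there is a certificate $\varphi\in C^2$ on some $B_\varepsilon$, $\varepsilon>0$, for which $\hat L$ is strictly convex on $B_\varepsilon$.*

*(ii) If $a\notin W$, no function $\varphi:\mathbb R^r\to\mathbb R$, smooth or not, makes $\hat L$ convex on any $B_\varepsilon$, $\varepsilon>0$.*

The known hardness results for optimality and convexity tests concern decidable problems. Checking local optimality is NP-hard (PARDALOS & SCHNITGER [13]). So is checking the convexity of a quartic (AHMADI et al. [2]; for the exact complexity see BLÄSER, DUTTA & JINDAL [4]), or of a cubic on a box (AHMADI & HALL [1]). ROCKAFELLAR [14] characterizes local convex-concave saddle points of the quadratically augmented Lagrangian by his variational sufficiency condition. For polynomial data, all these properties are expressed by first-order sentences over the reals, so Tarski's procedure decides them.

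The same is true of global optimality itself. When $n$, $r$ and the degrees are fixed, it can even be decided in polynomial time (see BASU, POLLACK & ROY [3]). Thus, for the programs of Theorem 1.1, the conclusion of Neumaier's theorem can be checked in polynomial time, while its hypothesis is undecidable.

The nearest undecidability results that we know concern the stability of polynomial vector fields (KORDA [10]; SHEVCHENKO, LIU & LIU [17]). Like Section 2 below, they work with quantities accumulated along trajectories. We do not use their results. In our problem no dynamical system is given, and it has to be produced by the curvature of the constraints.

Before drawing consequences we record what can be done constructively. The following compactness argument goes back to Finsler and DEBREU [5].

**1.3. Lemma.** *Let $g_0,g_1$ be continuous functions on a compact set. Suppose that $g_1\ge0$, and that $g_0>0$ wherever $g_1=0$. Then $g_0+\Lambda g_1>0$ for all sufficiently large $\Lambda$.*

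*Proof.* On the compact set where $g_0\le0$, the function $g_0$ is bounded and $g_1$ is bounded away from zero. □

**1.4. Proposition.** *Suppose that a Kuhn-Tucker point of (1) has a strict certificate $\varphi$.*

*(i) There is a polynomial strict certificate. It can be taken concave if $\varphi$ is concave, and with rational coefficients if $\hat z$ is rational.*

*(ii) If $F$ is affine, then (4) is a strict certificate.*

*Proof.* (i) Choose a positive integer $\varrho$ with $\|F\|\le\varrho/2$ on the box. Strictness survives every perturbation of $\varphi$ that preserves (2) and is small enough in $C^2$ on the ball of radius $\varrho/2$. So we approximate $\varphi$ in $C^2$ on the ball of radius $2\varrho$ by a polynomial $\varphi_1$ with rational coefficients, and reset its constant and linear terms according to (2).

If $\varphi$ is concave, we first subtract a small positive multiple of $\|q\|^2$. Then $\varphi_1$ can be chosen concave on the ball of radius $2\varrho$. The polynomial $(\|q\|/\varrho)^{2j}$ tends to zero in $C^2$ on the smaller ball as $j\to\infty$. Its Hessian is at least $2j\varrho^{-2}(\|q\|/\varrho)^{2j-2}I$, which for large $j$ dominates $\varphi_1''(q)$ whenever $\|q\|\ge2\varrho$. Subtracting it from $\varphi_1$ gives a concave strict certificate.

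(ii) If $F'h=0$, then $\partial_h^2\hat L$ does not depend on $\varphi$. Apply Lemma 1.3 to the pairs $(x,h)$ with $x\in[u,v]$ and $\|h\|=1$, taking $g_1=2\|F'h\|^2$. □

By part (ii), the constraints in Theorem 1.1 cannot be made affine.

**1.5. Corollary.** *For the programs of Theorem 1.1:*

*(i) It is undecidable whether a certificate on $B_R$ exists. This remains true if certificates are required to be strict, concave or polynomial.*

*(ii) Let $R^*$ be the supremum of all $R'\le R$ such that a certificate on $B_{R'}$ exists. There is no constant $\kappa\geq 1$ for which an algorithm always returns a number in $[R^*/\kappa,\kappa R^*]$.*

*(iii) For every $R$ and every computable function $\delta$ of the program data, one of the programs has a polynomial strict certificate on $B_R$, but no polynomial certificate of degree at most $\delta$ even on $B_1$.*

*For the programs of Theorem 1.2, it is undecidable whether a certificate exists on some $B_\varepsilon$.*

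*Proof.* Part (i) and the last statement are immediate. For (ii), take $R>\kappa^2$ and note that $R^*=R$ if $a\in W$, while $R^*\le1$ otherwise. If (iii) failed, $a\in W$ would be equivalent to the existence of a polynomial certificate of degree at most $\delta$ on $B_1$. This is a first-order sentence over the reals, so $W$ would be decidable. □

**1.6. Remarks.** (i) For centered polynomial programs one can enumerate the rational polynomials and test each for being a strict certificate. By Proposition 1.4, this search ends exactly when a strict certificate exists. Hence the existence of a strict certificate is equivalent to the halting problem.

(ii) Concavity of $\varphi$ means convexity of $\psi$. Undecidability therefore persists if only convex augmenting terms are admitted, as is customary in duality theory (ROCKAFELLAR & WETS [15], Section 11.K).

## 2 Potentials and Diophantine equations

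Both reductions rest on the following observation. Suppose that along some line with parameter $\tau$ we have $F=s+\tau^2b$ and $f=\text{const}+\tau^2c$. An even convex function is minimal at zero, so convexity of (6) forces

$$\psi'(s)b+c\ge0.$$

We read this as saying that one may move from the position $s$ with velocity $b$ at the cost rate $c$, and that $\psi$ is a potential for these moves.

Given a set $\Gamma\subset\mathbb R^d\times\mathbb R^d\times\mathbb R$, we call $(s,b,c)$ a *step* from $s$ to $s+b$ of cost $c$ if $(s+\tau b,b,c)\in\Gamma$ for all $\tau\in[0,1]$.

**2.1. Theorem. (Existence of a potential)**
*There are integers $d,N,l$ and an algorithm which, given $a\in\mathbb N$, constructs polynomials $Q_1,\dots,Q_l$ of degree at most two with rational coefficients in*

$$w=(s,b,c,\dots)\in\mathbb R^N,\qquad s,b\in\mathbb R^d,\quad c\in\mathbb R,$$

*with the following properties. Their common real zero set $Z$ satisfies*

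$$Z\subset[-1,1]^N,\qquad \|w\|^2=N/2\quad\text{for }w\in Z,\tag{7}$$

*and for the projection $\Gamma$ of $Z$ to the coordinates $(s,b,c)$:*

*(i) If $a\in W$, there is a $C^\infty$ function $V:\mathbb R^d\to\mathbb R$ with compact support such that*

$$V'(s)b+c>0\quad\text{for all }(s,b,c)\in\Gamma.\tag{8}$$

*(ii) If $a\notin W$, no bounded function $V$ on $[-1,1]^d$ satisfies*

$$V(s+b)-V(s)+c\ge0\quad\text{for all steps }(s,b,c).\tag{9}$$

As in the immortality problem of HOOPER [7], all initial states must be controlled, including those in which a counter is infinite. We achieve this by letting a torus rotation select the candidates for a solution, and by charging for the time spent on counting.

*Proof.* By the theorem of Davis, Putnam, Robinson and Matiyasevich [11], there is an integer polynomial $P(a,m_1,\dots,m_k)$ such that $a\in W$ if and only if $P(a,m)=0$ has a solution in positive integers. Put

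$$\gamma=\frac1{4k+2},\qquad \omega=2^{-1/(k+1)},\qquad \Omega=(\omega,\omega^2,\dots,\omega^k),$$

and define the polynomials

$$\Pi(\eta)=(\eta_1\cdots\eta_k)^{\deg P},\qquad P_a(\eta)=\Pi(\eta)\,P(a,1/\eta_1,\dots,1/\eta_k).$$

*A system of jumps.* Let $S=[0,1]^k\times[0,1]^k$. A *jump* is a triple $(\alpha,\tilde\alpha,c)$, with $\alpha=(\xi,\eta)$ and $\tilde\alpha=(\tilde\xi,\tilde\eta)$ in $S$, of one of two kinds.

- A *count* has cost $c=\gamma$. For one index $j$ it satisfies $\tilde\eta_j(1+\eta_j)=\eta_j$, and it leaves all other coordinates unchanged.
- A *check* has cost $c=-1$. It satisfies $P_a(\eta)^2\ge\Pi(\eta)^2$ and, for every $j$,
$$\xi_j\le\eta_j^2\le\xi_j(1+\eta_j)^2,\qquad \tilde\xi_j-\xi_j\in\{\omega^j,\omega^j-1\},\qquad \tilde\eta_j=1.$$

The set $J$ of all jumps is compact and nonempty. A *chain* is a finite sequence of jumps, each starting where the preceding one ends. Its cost is the sum of the costs of its jumps.

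Suppose that $\eta_j=1/m_j$ with positive integers $m_j$. Then a count increases one $m_j$ by 1, and a check is possible precisely when

$$P(a,m)\ne0\quad\text{and}\quad (m_j+1)^{-2}\le\xi_j\le m_j^{-2}\ \text{ for all }j.\tag{10}$$

A check resets all $m_j$ to 1 and adds $\Omega$ to $\xi$ modulo 1.

*Jumps when $a\in W$.* Let $P(a,m^*)=0$, and let $O\subset(0,1)^k$ be the open box defined by $(m_j^*+1)^{-2}<\xi_j<(m_j^*)^{-2}$ for all $j$. Since $X^{k+1}-2$ is irreducible, the numbers $1,\omega,\dots,\omega^k$ are linearly independent over $\mathbb Q$. By Kronecker's theorem [6, Chapter XXIII], the positive multiples of $\Omega$ are dense in the torus $\mathbb R^k/\mathbb Z^k$. Thus the open sets $O-i\Omega$, $i\ge1$, cover the torus. By compactness those with $i\le M$ suffice, for some $M$.

No chain contains more than $M$ checks. Indeed, after the first check all $\eta_j$ are reciprocals of positive integers $m_j$. One of the next $M$ checks would start with $\xi\in O$, and (10) would then require both $m=m^*$ and $P(a,m)\ne0$. We may therefore fix $T$ so large that every chain of $T$ jumps costs at least $\gamma(T-M)-M>0$.

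We turn this into a potential by an averaging argument familiar from ergodic optimization (cf. JENKINSON [8]). For $\lambda>0$, define a continuous function on $S\times S$ by

$$c_\lambda(\alpha,\tilde\alpha)=\min\{\,c+\lambda\|(\alpha,\tilde\alpha)-(\sigma,\tilde\sigma)\|\mid(\sigma,\tilde\sigma,c)\in J\,\}.$$

Put $U_0=0$ and

$$U_j(\alpha_0)=\min_{\alpha_1,\dots,\alpha_j\in S}\ \sum_{i=1}^jc_\lambda(\alpha_{i-1},\alpha_i).$$

These functions are continuous. For large $\lambda$ we have $U_T>0$ on $S$. Otherwise there would be nonpositive sums of $T$ terms for a sequence $\lambda\to\infty$. The distances occurring in them are at most $T/\lambda$, so a convergent subsequence would yield a chain of $T$ jumps of nonpositive cost.

Fix such a $\lambda$ and let $U=(U_0+\dots+U_{T-1})/T$. Every jump satisfies $c+U_j(\tilde\alpha)\ge U_{j+1}(\alpha)$. Averaging over $j=0,\dots,T-1$ gives $c+U(\tilde\alpha)\ge U(\alpha)+U_T(\alpha)/T$, whence

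$$U(\tilde\alpha)-U(\alpha)+c>0\quad\text{for all }(\alpha,\tilde\alpha,c)\in J.\tag{11}$$

As $J$ is compact, (11) survives a sufficiently close uniform approximation of $U$. So we may take $U$ to be a polynomial.

*Jumps when $a\notin W$.* Start with all $\eta_j=1$ and with $\xi$ uniformly distributed in $[0,1]^k$. In one *round*, count up to $m_j=\lfloor\xi_j^{-1/2}\rfloor$ for each $j$ and then make a check. By (10) this is almost surely possible. The new $\xi$ is again uniformly distributed, so rounds can be repeated. The expected number of counts in a round is at most

$$k\int_0^1(\tau^{-1/2}-1)\,d\tau=k.$$

Add a surcharge $\gamma$ to the cost of every jump. The expected cost of a round is then at most $2\gamma k+\gamma-1=-\tfrac12$. Hence there are chains of arbitrarily negative cost, surcharges included.

*From jumps to steps.* Let $d=4k+1$, and write $s=(\theta,\alpha,\tilde\alpha)\in[0,1]\times S\times S$. Let $\Gamma$ consist of the triples $(s,b,c)$ of the following four types, where $\sigma\in[-1,1]^{2k}$ is arbitrary:

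$$\begin{array}{lll}
\theta=0, & b=(0,0,\sigma), & c=\gamma;\\
\theta=1, & b=(0,\sigma,0), & c=\gamma;\\
(\alpha,\tilde\alpha,c)\in J, & b=(1,0,0); & \\
(\tilde\alpha,\alpha,c)\in J, & b=(-1,0,0). &
\end{array}$$

If $a\in W$, put $V(s)=(1-\theta)U(\alpha)+\theta U(\tilde\alpha)$. For the first two types we have $V'(s)b+c=\gamma$, and for the other two (8) is just (11). Multiplying $V$ by a smooth cutoff function that equals 1 near $[-1,1]^d$ gives (i).

A chain through the points $\alpha_0,\alpha_1,\dots$ gives the consecutive steps

$$(0,\alpha_0,\alpha_0)\to(0,\alpha_0,\alpha_1)\to(1,\alpha_0,\alpha_1)\to(1,\alpha_2,\alpha_1)\to(0,\alpha_2,\alpha_1)\to(0,\alpha_2,\alpha_3)\to\cdots.$$

Each jump of cost $c$ becomes two steps of total cost $c+\gamma$. If a bounded $V$ satisfied (9), summation would bound the cost of all such sequences from below. For $a\notin W$ this is impossible, which gives (ii).

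*Quadratic equations.* Treat $\omega$ as a variable subject to $2\omega^{k+1}=1$ and $\omega\ge0$. Then $\Gamma$ is the projection of a subset of $[-1,1]^{2d+2}$ described by polynomial equations and weak inequalities, joined by "and" and "or". Only the coefficients depend on $a$.

Replace each inequality $g\ge0$ by $g=y^2$, with a new variable $y$. Using sums of squares for "and" and products for "or", we obtain a single polynomial equation whose degree is bounded independently of $a$. Introduce a variable for each nonlinear monomial up to this degree, defined recursively by a quadratic equation. The single equation then becomes linear.

The resulting zero set projects onto $\Gamma$. Each point of $\Gamma$ has a preimage in which every $y$ is $0$ or $\sqrt g$, so that all new variables are bounded by a number computable from $a$. Rescale the new variables by this number. Finally, give every variable $w_j$ a new partner $w_j^*$ and impose $w_j^2+(w_j^*)^2=1$. This leaves the projection unchanged and ensures (7). The numbers of variables and equations do not depend on $a$. □

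For later use we write $\tilde w=(1,w)\in\mathbb R^{N+1}$ and $Q_i(w)=\tilde w^TM_i\tilde w$, with rational symmetric matrices $M_i$.

## 3 Quadratic data in a prescribed box

We now prove Theorem 1.1. The variables of the program are $x=(p,t)$, where

$$p=(\mu,w,e),\qquad t=(t_0,t_1,\dots,t_N)\in\mathbb C^{N+1}.$$

Here $\mu\in\mathbb R$, $w=(s,b,c,\dots)\in\mathbb R^N$, and $e=(e_1,e_2,e_3,e_4)$ collects slack variables. We denote by $t_s,t_b,t_c$ the parts of $(t_1,\dots,t_N)$ in the positions that $s,b,c$ occupy in $w$. Directions are split as $h=(h_p,h_t)$.

Define a linear map $A(\mu,w)$ by

$$A(\mu,w)t=\Big((1-\mu)t_0,\ \ (t_j-w_jt_0)_{1\le j\le N},\ \ (\tilde w^TM_it)_{1\le i\le l}\Big).$$

Its middle block vanishes exactly when $t=t_0\tilde w$. Therefore

$$\ker A(\mu,w)=\begin{cases}\mathbb C\,\tilde w&\text{if }\mu=1\text{ and }w\in Z,\\ \{0\}&\text{otherwise.}\end{cases}\tag{12}$$

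The program is given by

$$\begin{aligned}
f&=K\|p\|^2+\operatorname{Re}(\bar t_0t_c),\\
F_0&=2\mu+\|p\|^2,\\
F_1&=s+\operatorname{Re}(\bar t_0t_b)+(1-\mu)e_1,\\
F_2&=\|s\|^2+2\operatorname{Re}(\bar t_s^{\,T}t_b)+(1-\mu)e_2,\\
F_3&=tt^T+(1-\mu)e_3,\\
F_4&=A(\mu,w)t+(1-\mu)e_4,
\end{aligned}\tag{13}$$

where $K$ is chosen below. There is no conjugation in $tt^T$, and $e_3,e_4$ are complex. All functions in (13) have degree at most two, and the dimensions depend neither on $a$ nor on $R$. At the origin, the derivative of $F$ with respect to $(\mu,e)$ is $\operatorname{Diag}(2,I)$, so (5) holds.

The purpose of $F_3$ is to supply the convex term $\|t\|^4$ on the hyperplane $\mu=1$. Since $tt^T$ changes sign when $t$ is multiplied by $\mathrm i=\sqrt{-1}$, no differentiable function of it can supply the term $\|t\|^2$.

*Proof of Theorem 1.1.* We first choose $K$. The set

$$C=\{x\in B_R\mid F_0(x)\le1\}$$

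is compact and convex, and contains all feasible points. On $C$ we have $(\mu+1)^2\le2$, so $\mu<1$ and $A(\mu,w)$ is injective. As $F_4$ is affine in $t$,

$$\partial_h^2\|F_4\|^2=2\|A(\mu,w)h_t\|^2\quad\text{if }h_p=0.\tag{14}$$

Consider

$$L_0=f+\beta\|F_4\|^2.$$

By (14) and Lemma 1.3, a large $\beta$ makes $\partial_h^2L_0$ positive on $C$ for all unit vectors with $h_p=0$, whatever the value of $K$. A second application of the lemma, with $g_1=2\|h_p\|^2$, shows that $L_0''$ is positive definite on $C$ for large $K$. Positive integers $\beta,K$ with this property are found by testing all pairs with Tarski's procedure. This completes the construction.

The function $L_0$ is strictly convex on $C$, is stationary at the origin, and equals $f$ on the feasible set. So the origin is the unique global minimizer. It is a strong local minimizer because $L_0''(0)=f''(0)+2\beta F_4'(0)^TF_4'(0)$ is positive definite.

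(ii) Suppose that $\psi\in C^1$ makes (6) convex on $B_1$. Take $w\in Z$ and $\zeta\in\{1,\mathrm i\}$, and consider the segment

$$p=(1,w,0),\qquad t=\tau\zeta\tilde w,\qquad -1\le\tau\le1.$$

By (7) it lies in $B_1$, and $F_0$ takes on it the value $\nu=3+N/2$, independently of $w$. By (12), along the segment we have

$$f=\text{const}+\tau^2c,\qquad F=\big(\nu,\ s+\tau^2b,\ \|s\|^2+2\tau^2s^Tb,\ \zeta^2\tau^2\tilde w\tilde w^T,\ 0\big).$$

Thus $\hat L$ is even and convex in $\tau$, and hence minimal at $\tau=0$. Put

$$V(s)=\psi(\nu,s,\|s\|^2,0,0).$$

Dividing the increment of $\hat L$ by $\tau^2$ and letting $\tau\to0$, we obtain

$$c+V'(s)b+\zeta^2\ell\ge0.$$

Here $\ell$ is the derivative of $\psi$ at $(\nu,s,\|s\|^2,0,0)$ in the direction $(0,0,0,\tilde w\tilde w^T,0)$, which does not depend on $\zeta$. Averaging over $\zeta^2=\pm1$ gives $V'(s)b+c\ge0$ on $\Gamma$. Integration along a step yields (9). Since $V$ is bounded on $[-1,1]^d$, Theorem 2.1(ii) shows that $a\in W$.

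(i) Let $a\in W$, and take $V$ from Theorem 2.1(i). Choose $\Lambda_0>0$ such that $V+\Lambda_0\|\cdot\|^2$ is convex on $\mathbb R^d$. Split $q=(q_0,\dots,q_4)$ like $F$. For positive $\Lambda_1,\Lambda_2,\Lambda_3$, the function

$$\psi_1(q)=V(q_1)+\Lambda_0(\|q_1\|^2-q_2)+\Lambda_1\|q_3\|^2+\Lambda_2\|q_4\|^2+\Lambda_3\big(q_0-\tfrac12\big)$$

is smooth and convex. We choose these three constants in turn so that $L_1=f+\psi_1\circ F$ has a positive definite Hessian on $B_R$. To do so we use the compact sets

$$\begin{aligned}
X_3&=\{(x,h)\mid x\in B_R,\ \|h\|=1\},\\
X_2&=\{(x,h)\in X_3\mid h_p=0\},\\
X_1&=\{(x,h)\in X_2\mid A(\mu,w)h_t=0\}.
\end{aligned}$$

On $X_1$, (12) gives $\mu=1$, $w\in Z$ and $h_t=\zeta\tilde w$ for some complex $\zeta\ne0$. Along the line $x+\tau h$ we have $\|F_3\|^2=\|t+\tau h_t\|^4$, so that $\partial_h^2\|F_3\|^2\ge4\|t\|^2$. This can vanish only if $t=0$. In that case, along the line,

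$$f=\text{const}+\tau^2|\zeta|^2c,\qquad F_1=s+\tau^2|\zeta|^2b,\qquad \|F_1\|^2-F_2=\tau^4|\zeta|^4\|b\|^2,$$

and (8) gives

$$\partial_h^2\big(f+V(F_1)+\Lambda_0(\|F_1\|^2-F_2)\big)=2|\zeta|^2\big(c+V'(s)b\big)>0.$$

By Lemma 1.3 we can fix $\Lambda_1$ such that $\partial_h^2L_1>0$ on $X_1$. The terms with $\Lambda_2$ and $\Lambda_3$ contribute nothing on this set.

On $X_2$, the expression (14) is nonnegative and vanishes exactly on $X_1$. The lemma provides $\Lambda_2$ such that $\partial_h^2L_1>0$ on $X_2$, independently of $\Lambda_3$. On $X_3$ we have $\partial_h^2F_0=2\|h_p\|^2$, which vanishes exactly on $X_2$. Hence $L_1''$ is positive definite on $B_R$ for all large $\Lambda_3$.

It remains to satisfy (2). We take $\Lambda_3$ so large that

$$L_1(0)\le L_0(0)-2,\qquad L_1\ge L_0+2\quad\text{on }B_R\setminus C.\tag{15}$$

This is possible because $F_0-\frac12$ equals $-\frac12$ at the origin and exceeds $\frac12$ on $B_R\setminus C$. Let $\chi$ be a smooth convex function with $\chi(\tau)=\max(\tau,0)$ for $|\tau|\ge1$, so that $0\le\chi'\le1$. Put $\psi_0(q)=\beta\|q_4\|^2$ and

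$$\psi=\psi_0+\chi(\psi_1-\psi_0).$$

Then $\psi''\succeq(1-\chi')\psi_0''+\chi'\psi_1''\succeq0$, so $\psi$ is convex. By (15), it agrees with $\psi_0$ near $q=0$, so $\varphi=-\psi$ satisfies (2). Moreover, $\hat L=L_0+\chi(L_1-L_0)$, and therefore

$$\hat L''\succeq(1-\chi')L_0''+\chi'L_1''.$$

On $C$ both Hessians on the right are positive definite. On $B_R\setminus C$ we have $\chi'=1$ by (15). Thus $\varphi$ is a concave strict certificate on $B_R$, and by Proposition 1.4(i) it can be replaced by a concave polynomial. □

## 4 Arbitrarily narrow boxes

In Section 3 the obstruction to convexity lies at a positive distance from the minimizer. To place a copy of it in every neighbourhood, we homogenize with a scale variable $\rho$. The large constants $\Lambda_j$ are then replaced by the smallness of the box. Placing a nonnegativity condition in one block of the Hessian, with strong convexity in the remaining variables, is a device used in [1] and [2].

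*Proof of Theorem 1.2.* The variables are now $x=(p,t)$, with $p=(\rho,w)\in\mathbb R^{N+1}$, $w=(s,b,c,\dots)$ and $t\in\mathbb R$. By (7), the quartic form

$$Q(p)=\big(\|w\|^2-N\rho^2/2\big)^2+\sum_{i=1}^l(p^TM_ip)^2$$

vanishes exactly at the points $\rho\,(1,w^\circ)$ with $\rho\in\mathbb R$ and $w^\circ\in Z$. Define

$$f=\|p\|^2+t^4+t^2\big(Q(p)+\rho^5c\big),\qquad F=(\rho,\ s+t^2b).\tag{16}$$

The degrees are 8 and 3. The derivative of $F$ with respect to $(\rho,s)$ is the identity everywhere, and (5) holds. At feasible points $\rho=0$, so that $f\ge\|p\|^2+t^4$. Hence the origin is the unique global minimizer.

(i) Let $a\in W$, take $V$ from Theorem 2.1(i), and put

$$\psi(\rho,s)=\rho^6V(s/\rho)\quad(\rho\ne0),\qquad \psi(0,s)=0.$$

Since $V$ has compact support, $\psi$ is smooth away from the origin. It is homogeneous of degree six. Hence it is of class $C^5$, and its derivatives up to order five vanish at the origin. In particular, $\varphi=-\psi$ satisfies (2).

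The function

$$H(p)=\rho^5c+\psi_s(\rho,s)\,b$$

is also homogeneous of degree six. At a nonzero point $p=\rho\,(1,w^\circ)$ with $w^\circ\in Z$, (8) gives

$$H(p)=\rho^6\big(c^\circ+V'(s^\circ)b^\circ\big)>0.$$

By Lemma 1.3 there is $\Lambda>0$ with $H+\Lambda Q>0$ on the unit sphere. By homogeneity, $H+\Lambda\|p\|^2Q\ge0$ everywhere. Therefore $G=Q+H$ is nonnegative for $\Lambda\|p\|^2\le1$. Also $G'(0)=0$.

Taylor's formula gives

$$\hat L=\|p\|^2+\psi(\rho,s)+t^2G(p)+t^4\big(1+E(p,t)\big),$$

where

$$E(p,t)=\int_0^1(1-\tau)\,b^T\psi_{ss}(\rho,s+\tau t^2b)\,b\;d\tau$$

is of class $C^3$ and vanishes at the origin. As $x\to0$, it follows that

$$\hat L_{pp}=2I+o(1),\qquad \hat L_{pt}=t\cdot o(1),\qquad \hat L_{tt}=2G(p)+t^2\big(12+o(1)\big).$$

So on a sufficiently small box $B_\varepsilon$ we have

$$\partial_h^2\hat L\ge\|h_p\|^2+t^2h_t^2\quad\text{for all }h=(h_p,h_t).$$

On a line with direction $h\ne0$, the right-hand side vanishes at no more than one point. Thus $\hat L$ is strictly convex on $B_\varepsilon$.

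(ii) Suppose that some function $\psi$ makes (6) convex on $B_\varepsilon$. Fix $\rho=\varepsilon/2$ and put $V(s)=\rho^{-6}\psi(\rho,\rho s)$. For $p=\rho\,(1,w)$ with $w\in[-1,1]^N$ we have

$$\hat L(p,0)=\|p\|^2+\rho^6V(s).$$

A convex function is bounded on compact subsets of the interior of its domain. Hence $V$ is bounded on $[-1,1]^d$.

Now let $w\in Z$, so that $Q(p)=0$. The function $t\mapsto\hat L(p,t)$ is even and convex, and hence minimal at $t=0$. By (16) this means that

$$V(s+t^2b)-V(s)+t^2c\ge-\rho^{-6}t^4\qquad\text{for }(s,b,c)\in\Gamma,\ |t|\le\varepsilon.$$

Given a step $(s,b,c)$ and a large integer $j$, apply this with $t^2=1/j$ at the positions $s+ib/j$, $i=0,\dots,j-1$. Summation gives

$$V(s+b)-V(s)+c\ge-\rho^{-6}/j.$$

Letting $j\to\infty$ we obtain (9), and Theorem 2.1(ii) shows that $a\in W$. □

**4.1. Remarks.** (i) The program (16) has $r=4k+2$ constraints. Nine unknowns suffice in the Diophantine representation of $W$ (a theorem of Matiyasevich, proved in JONES [9]), so Theorem 1.2 holds with $r=38$. The number of variables in both theorems is fixed but very large.

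(ii) Both constructions use the fact that convexity is required at the infeasible points of the box as well. They do not affect the test of [12] with a *given* polynomial $\varphi$, or a search among polynomials of bounded degree. They show that every terminating procedure for choosing $\varphi$ must miss cases in which a certificate exists.

(iii) We do not know whether the existence of a certificate is decidable for a single polynomial constraint, or whether Theorem 1.2 holds with quadratic data.
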